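# Low-Rank Approximation with Few Adjoint Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-$k$ approximation of a matrix $A$ when forward products $Ax$ and adjoint products $A^\top y$ are counted separately. Bakshi, Clarkson and Woodruff (STOC 2022) reach relative error $\epsilon$ with $\tilde O(k/\epsilon^{1/3})$ products of each kind, and this total is now known to be optimal. In the Frobenius norm, sketching needs only $k$ adjoint products, but it spends $O(k/\epsilon^2)$ forward products.

We show that these are the two ends of one curve. Let $k\le t\le f$ and $1\le p\le4$. Up to logarithmic factors, and short of reading the whole matrix, $f$ forward and $t$ adjoint products suffice in the Schatten-$p$ norm if and only if
$$f\cdot t^5\ \ge\ k^6/\epsilon^2 .$$
For every fixed $p>4$ the curve disappears: $\Omega(k/\epsilon^{1/3})$ adjoint products are necessary unless the number of forward products is polynomial in the dimension.

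The algorithm uses a sketch to precondition a rational Krylov method. The lower bound comes from an integration by parts along the direction of each adaptive query, which remains valid when the algorithm holds side information.

## 1 Introduction

Krylov methods for low-rank approximation alternate between a matrix and its transpose. They therefore use the two equally often, and their optimality has been judged by the total count. We ask how far products of one kind can replace products of the other.

**Forward and Adjoint Products.** An *$(f,t)$-algorithm* for $A\in\mathbb R^{n\times d}$ is a randomized algorithm that makes at most $f$ forward queries $x\mapsto Ax$ and at most $t$ adjoint queries $y\mapsto A^\top y$, adaptively and in any order. It *solves Schatten-$p$ low-rank approximation* if, on every input and with probability at least $2/3$, it returns a matrix $B$ of rank at most $k$ with
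$$\|A-B\|_{\mathcal S_p}\le(1+\epsilon)\|A-A_k\|_{\mathcal S_p}.\tag{1.1}$$
Here $A_k$ is the truncated SVD, and $\|\cdot\|_{\mathcal S_p}$ is the $\ell_p$ norm of the singular values. Asking for a left or right subspace instead changes the counts by at most $k$. The problem is symmetric under transposition, and we take $k\le t\le f$ throughout.

**Why count them separately?** The two products often come from different computations. For the Jacobian of a neural network, one is a forward pass and the other requires backpropagation. For a solution operator, they require solving two different differential equations. Such examples motivate recent work on transpose-free linear algebra [BHOT24, HHT26, CEM+26]. Dropping the adjoint entirely is too much: any constant-factor low-rank approximation then needs as many products as $A$ has columns [HHT26].

**Known Upper and Lower Bounds.** Block Krylov iteration uses $\tilde O(k/\sqrt\epsilon)$ products in the Frobenius and spectral norms [MM15]. Bakshi, Clarkson and Woodruff [BCW22] obtained $\tilde O(k/\epsilon^{1/3})$ for every fixed $p$ and proved a matching bound for $k=1$. Zhang et al. [ZWZ+26] extended the lower bound to every $k$. In our notation their result reads $f+t=\Omega(k/\epsilon^{1/3})$, which says nothing about $t$ once $f$ is larger than this.

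**Relationship to Sketching.** The top $k$ left singular vectors of a Gaussian sketch $AS$ with $O(k/\epsilon^2)$ columns give (1.1) for $p=2$ [CEM+15]. Forming $B$ then takes $k$ adjoint products. So adjoint products can be saved, but to our knowledge the price of saving them has not been determined.

**Our Central Question.**

> *Given a budget of forward products, how many adjoint products does low-rank approximation require?*

### 1.1 Our Results

| Result | Norm | Forward | Adjoint |
|---|---|---|---|
| Sketching [CEM+15] | $p=2$ | $O(k/\epsilon^2)$ | $k$ |
| Krylov [BCW22] | fixed $p$ | $\tilde O(k/\epsilon^{1/3})$ | $\tilde O(k/\epsilon^{1/3})$ |
| Our upper bound | $1\le p\le4$ | $\tilde O(f)$ | $\tilde O\big((k^6/(\epsilon^2f))^{1/5}\big)$ |
| Our lower bound | fixed $p$ | $f$ | $\Omega\big((k^6/(\epsilon^2f))^{1/5}\big)$ |
| Our lower bound | fixed $p>4$ | $n^{o(1)}$ | $\Omega(k/\epsilon^{1/3})$ |

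*Table 1. The dimensions are large, $k/\epsilon^{1/3}\le f\le k/\epsilon^2$, and $\tilde O$ hides powers of $\log(nd/\epsilon)$.*

**Theorem 1.1 (Upper Bound, informal Theorem 5.1).** *If $ft^5\ge k^6/\epsilon^2$, then $\tilde O(f)$ forward and $\tilde O(t)$ adjoint products suffice to achieve (1.1) for all $p\in[1,4]$ at once.*

For example, with $\tilde O(k/\epsilon)$ forward products the adjoint count drops to $\tilde O(k/\epsilon^{1/5})$.

**Theorem 1.2 (Lower Bound, informal Theorem 6.1).** *For fixed $p\ge1$, if $n\ge Ct$ and $d\ge Cf$, then every $(f,t)$-algorithm for (1.1) has $ft^5=\Omega(k^6/\epsilon^2)$.*

The conditions on $n$ and $d$ are necessary, since $n$ adjoint or $d$ forward products read $A$. The two theorems therefore answer the question for $p\le4$ in all dimensions. The case $f=t$ of Theorem 1.2 is the $\Omega(k/\epsilon^{1/3})$ bound of [ZWZ+26]. The case $t=k$ shows that the sketching bound is optimal even against adaptive algorithms.

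**Remark 1.3 (Unequal costs).** Suppose an adjoint product costs $\omega$ forward products, where $1\le\omega\le\epsilon^{-2}$. Minimizing $f+\omega t$ along the curve shows that the optimal cost for $p\le 4$, in high dimension, is $\tilde\Theta(k\,\omega^{5/6}/\epsilon^{1/3})$.

The restriction to $p\le4$ cannot be removed.

**Theorem 1.4 (No Trade-off for $p>4$, informal Theorem 6.6).** *For fixed $p>4$ and large dimensions, every $(f,t)$-algorithm for (1.1) has $t=\Omega(k/\epsilon^{1/3})$ or $f=\Omega\big((n/t)^{1/2-2/p}\big)$.*

### 1.2 Open Questions

For $p>4$ we do not determine the power of $n$ at which forward products begin to help. It lies between $n^{1/2-2/p}$ and $n^{1-4/p}$ (Remark 5.9). We have also not optimized the logarithmic factors in Theorem 1.1, and our analysis assumes exact arithmetic.

## 2 Technical Overview

In this section we take $k=1$ and $\sigma_1\approx\sigma_2=1$, and we ignore logarithms.

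### 2.1 Algorithms

Let $s=\sum_{i>1}\sigma_i^4$. For $p\le4$ the optimal cost is at least $s$, so we can afford an error of $\epsilon s$ in the Rayleigh quotient of $N=A^\top A$. We begin with the dichotomy of [BCW22]. If $s\le t$, there is a constant gap after $O(t)$ singular values, and a Krylov method with block size $O(t)$ converges at once.

If $s>t$, we spend the forward budget on a Gaussian sketch $S^\top NS$. After a shift, the sketch describes the top of the spectrum to accuracy $\eta=\sqrt{s/f}$. This lets us apply $(N-z)^{-1}$ with polylogarithmically many products whenever $\operatorname{Im}z\gtrsim\eta$. A sum of such resolvents stretches a window of width $\eta$ around $\sigma_2^2$ to constant width. Then $t$ Krylov steps give error $\eta/t^2$ in place of $1/t^2$. The requirement $\sqrt{s/f}/t^2\le\epsilon s$ is hardest at $s=t$, where it becomes $ft^5\ge\epsilon^{-2}$.

### 2.2 Query Lower Bounds

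After a random rotation, an $(f,t)$-algorithm learns no more than one sketch $Y$ with $f$ columns and $t$ products with $\Sigma=AA^\top$. We take $\Sigma=I-\eta W$, where $\eta\approx\sqrt{t/f}$ and $W$ has dimension $m=O(t)$ and smallest eigenvalue about $1/m^2$.

Earlier arguments use the fact that queries to a Wishart matrix leave a fresh Wishart block [BHSW20, ZWZ+26]. Conditioning on $Y$ destroys this property. We use only that adding a multiple of $vv^\top$ to $W$, where $v$ is the next orthogonalized query, changes no earlier answer. Integrating by parts in this direction bounds $\mathbb E\,v^\top W^{-1}v$. The sketch enters only through the gradient of its log-likelihood, whose norm is about $\eta\sqrt{fm}\approx m$, no larger than the contribution of the prior. It follows that the algorithm misses the top eigenvalue of $\Sigma$ by $\Omega(\eta/m^2)$.

For $p>4$ we add many small singular values that cost little in the Schatten-$p$ norm but dominate the Schatten-4 norm. The sketch can then be generated without querying the hard instance at all.

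## 3 Additional Related Work

Bakshi and Narayanan [BN23] and Meyer, Musco and Musco [MMM24] obtain the $\epsilon^{-1/3}$ rate from a single starting vector. One-sided and two-sided access are compared for linear systems in [DEM26, CEM+26].

The closest precedent for our algorithm is distributed PCA [GSS17], where a sample covariance preconditions shift-and-invert iteration for one eigenvector under a gap assumption. The trace shift of the sketch is due to Swartworth and Woodruff [SW23]. Geometrically spaced rational approximations go back to Newman [New64], and rational filters are used for principal component projection in [JS19].

The shifted hard instance follows [BCW22], and exposing a rotation one query at a time is standard (see [CDL+23]). Our integration by parts is an adaptive relative of Haff's identity [Haf79] and of the argument behind the van Trees inequality [GL95]. A threshold at $p=4$ is also known for estimating Schatten norms from non-adaptive forward products (see [HHT26, Table 1]).

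## 4 Preliminaries

We write $\|\cdot\|$ for the operator norm and order eigenvalues decreasingly. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_p,C_p$ may depend on $p$. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. Algorithms are Borel measurable.

For $M\succeq0$ and $Z$ with $k$ orthonormal columns, the *deficit* of $Z$ is
$$\Delta_M(Z)=\sum_{i\le k}\lambda_i(M)-\operatorname{Tr}(Z^\top MZ).$$

**Fact 4.1 (Interlacing).** *The eigenvalues $\mu_i$ of the compression of $M$ to $\operatorname{range}(Z)^\perp$ satisfy $\lambda_{k+i}(M)\le\mu_i\le\lambda_i(M)$ and $\sum_i(\mu_i-\lambda_{k+i}(M))=\Delta_M(Z)$.*

**Fact 4.2 (Pinching, see [BCW22]).** *For rank-$k$ orthogonal projections $P,Q$ and $p\ge1$,*
$$\|A\|_{\mathcal S_p}^p\ge\|PAQ\|_{\mathcal S_p}^p+\|(I-P)A(I-Q)\|_{\mathcal S_p}^p.$$

**Fact 4.3 (Gaussian Matrices [HMT11, Ver18, Wei17]).** *Let $G$ be an $m\times\nu$ Gaussian matrix.*

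*(a) If $\nu\ge m$, then $\mathbb E\|GG^\top-\nu I\|^2\le Cm\nu$. If $\nu\ge2m\ge8$, then $\mathbb E\|(GG^\top)^{-1}\|^2\le C/\nu^2$.*

*(b) For fixed $M$, $\mathbb E\|MG\|\le\|M\|_F+\sqrt\nu\|M\|$. If $M$ is symmetric, then $\mathbb E\|G^\top MG-\operatorname{Tr}(M)I\|\le C(\sqrt\nu\|M\|_F+\nu\|M\|)$.*

*(c) If $\nu=m$ and $j\le m$, then with probability $0.999$ we have $\|G^{-1}\|\le C\sqrt m$, and the $j$-th smallest singular value of $G$ is at most $Cj/\sqrt m$.*

**Fact 4.4 (Beta Matrices and Haar Corners).** *Let $G_1,G_2$ be independent Gaussian matrices with $m$ rows and $\nu_1,\nu_2\ge m$ columns. Put $T_i=G_iG_i^\top$, $K=(T_1+T_2)^{-1/2}G_1$ and $W=KK^\top$.*

*(a) [Mui82, §3.3] The density of $W$ on $\{0\prec W\prec I\}$ is proportional to $\det(W)^{(\nu_1-m-1)/2}\det(I-W)^{(\nu_2-m-1)/2}$.*

*(b) [Eat89, Ch. 7] $K$ is distributed as the $m\times\nu_1$ corner of a Haar orthogonal matrix of order $\nu_1+\nu_2$. Its density on $\{\|K\|<1\}$ is proportional to $\det(I-KK^\top)^{(\nu_2-m-1)/2}$.*

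*(c) [JM19] If $ab\le cd$, then $\sqrt d$ times the $a\times b$ corner of a Haar orthogonal matrix of order $d$ is within total variation distance $0.01$ of a Gaussian matrix.*

Directly from the definition of $W$,
$$(I-W)^{-1}\ \text{ is similar to }\ I+T_2^{-1}T_1.\tag{4.1}$$

## 5 Algorithms for $p\in[1,4]$

**Theorem 5.1 (Low-Rank Approximation with Few Adjoint Products).** *Let $A\in\mathbb R^{n\times d}$, let $\epsilon\in(0,1)$, and let $k\le t\le f$ be positive integers with $ft^5\ge k^6/\epsilon^2$. There is an algorithm that uses $O(f)+\tilde O(t)$ forward products and $\tilde O(t)$ adjoint products and, with probability $9/10$, returns a matrix $B$ of rank at most $k$ satisfying (1.1) for every $p\in[1,4]$.*

Put $L=\lceil C\log(2nd/\epsilon)\rceil$ for a large constant $C$, and write $\lambda_i=\sigma_i(A)^2$. We may assume $f<d$ and $17t<\min(n,d)$, since otherwise the budget allows us to read $A$. We use the following guarantees of Musco and Musco.

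**Lemma 5.2 (Block Krylov [MM15, Theorems 1 and 13]).** *Block Krylov iteration with target rank $r$, block size $b\ge r$ and $q$ iterations uses $O(bq)$ products. With probability $0.99$ it returns orthonormal columns $Z=[z_1,\dots,z_r]$ with*
$$\|A(I-ZZ^\top)\|\le(1+\delta)\sigma_{r+1},\qquad \big|\|Az_i\|^2-\lambda_i\big|\le\delta\lambda_{r+1}\quad(i\le r),$$
*in either of two cases: $b=r$ and $q\ge C\log(nd/\delta)/\sqrt\delta$; or $\lambda_r\ge4\lambda_{b+1}$ and $q\ge C\log(nd/\delta)$.*

> **Algorithm 5.3.**
>
> **Input:** $A,k,f,t,\epsilon$.
>
> 1. Run block Krylov with rank $k+1$ and $\delta=1/10$. Call the output $Z_0$ and put $\hat\lambda_i=\|Az_i\|^2$. Let $\ell$ be the largest $i\le k$ with $\hat\lambda_i\ge5\hat\lambda_{k+1}$, or $0$ if there is none.
> 2. Run block Krylov for $O(L)$ iterations twice: with rank $\ell$ and block size $k$ to get $Z_1$, and with rank $k$ and block size $17t$ to get $Z_2$.
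> 3. If $\ell<k$, apply Lemma 5.7 to $A(I-Z_1Z_1^\top)/(8\hat\lambda_{k+1})^{1/2}$ with rank $k-\ell$ and $\beta=k^2/t^2$, to get a subspace $\mathcal K$. Otherwise let $\mathcal K=\{0\}$.
> 4. Let $Q$ be an orthonormal basis for the span of $Z_0,Z_1,Z_2$ and $\mathcal K$. Compute $AQ$, and let $Z$ hold the top $k$ right singular vectors of $AQQ^\top$.
>
> **Output:** $B=UU^\top A$, where $U$ has $k$ orthonormal columns whose span contains $\operatorname{range}(AZ)$.

The next four lemmas develop Step 3. In them we assume the normalization
$$N=A^\top A,\qquad\|N\|\le1,\qquad a:=\lambda_{k+1}(N)\ge1/9.\tag{5.1}$$
Let $S\in\mathbb R^{d\times f}$ have i.i.d. $\mathcal N(0,1/f)$ entries, and define
$$\hat N=S^\top NS-\frac{\operatorname{Tr}(S^\top NS)}f I,\qquad \eta=\frac{\|N\|_F}{\sqrt f}\ge\frac1{9\sqrt d}.$$
Computing $\hat N$ takes $f$ forward products and no adjoint products. Let $\theta$ be $\lambda_{k+1}(\hat N)$ clipped to $[0,1]$, with $\theta=0$ if $f\le k$.

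**Lemma 5.4 (The Sketch Preserves the Top of the Spectrum).** *There is a constant $c_1\le1/50$ with the following property. Let $V\Lambda V^\top$ be the part of the eigendecomposition of $N$ with eigenvalues at least $c_1$, and let $\Gamma=S^\top V$. If $\eta\le c$, then with probability $0.98$,*
$$\|\Gamma^\top\Gamma-I\|\le C\eta,\qquad\|\hat N\Gamma-\Gamma\Lambda\|\le C\eta,\qquad|\theta-a|\le C\eta,\qquad\|S\|^2\le Cd.$$

*Proof.* Let $r\le f\eta^2/c_1^2$ be the number of columns of $V$. Put $T=N-V\Lambda V^\top$ and $E=S^\top TS-(\operatorname{Tr}T/f)I$. Then $E$ is independent of $\Gamma$, and
$$\hat N=\Gamma\Lambda\Gamma^\top+E+\xi I,\qquad\xi=\big(\operatorname{Tr}T-\operatorname{Tr}(S^\top NS)\big)/f.$$
We use Markov's inequality six times, each with failure probability $1/300$.

- By Fact 4.3(b), $\|E\|\le C(\eta+c_1)$, where $C$ does not depend on $c_1$. Fix $c_1$, and then $c$, so that this is at most $1/20$ and $r\le f$.
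- Since $\mathbb E\|E\|_F^2=(1+1/f)\|T\|_F^2$, we have $\|E\|_F\le C\|N\|_F$.
- Conditionally on $E$, Fact 4.3(b) gives $\|E\Gamma\|\le C(\|E\|_F+\sqrt r\|E\|)/\sqrt f\le C\eta$.
- By Fact 4.3(a), $\|\Gamma^\top\Gamma-I\|\le C\sqrt{r/f}\le C\eta$.
- $\operatorname{Tr}(S^\top NS)$ has mean $\operatorname{Tr}N$ and variance $2\eta^2$, so $|\xi|\le(r+C\eta)/f\le C\eta$.
- Since $\mathbb E\|S\|_F^2=d$, we have $\|S\|^2\le Cd$.

The second claim follows from $\hat N\Gamma-\Gamma\Lambda=\Gamma\Lambda(\Gamma^\top\Gamma-I)+E\Gamma+\xi\Gamma$.

For the third, let $O=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ and $\Pi=I-OO^\top$. Then $\|O-\Gamma\|\le C\eta$ and $\|EO\|\le C\eta$, so $\hat N$ is within $C\eta$ of $O\Lambda O^\top+\Pi E\Pi$. The eigenvalues of this matrix are those of $\Lambda$ together with numbers that are at most $1/20<a$. Its $(k+1)$-st eigenvalue is therefore $a$, and Weyl's inequality finishes the proof. ∎

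Next we turn the sketch into a preconditioner. Let $\bar y=1/(20L)$ and
$$r_y(x)=\operatorname{Re}\frac y{x-\theta-\mathrm iy}=\frac{y(x-\theta)}{(x-\theta)^2+y^2}.$$
Fix a large constant $C_\star$. When $C_\star\eta\le\bar y$, Lemma 5.4 applies and gives $|\theta-a|\le C_\star\eta/20$. In particular $\theta\ge1/10$.

**Lemma 5.5 (Resolvents from a Sketch).** *For each $y>0$ there is a real symmetric matrix $R_y$ that can be applied to a vector using $S$, $\hat N$ and $O(L^2)$ products with $N$. If $C_\star\eta\le y\le\bar y$, then on the event of Lemma 5.4, $\|R_y-r_y(N)\|\le2^{-L}$.*

*Proof.* Put $z=\theta+\mathrm iy$ and define the polynomials
$$\chi(x)=\big(1-(x-\theta)^2\big)^L,\qquad\psi(x)=\frac{1-\chi(x)^2}{x-\theta}.$$
On $[0,1]$ we have $0\le\chi\le1$ and $|\psi|\le2L$. Our preconditioner is
$$P=\chi(N)\,S(\hat N-z)^{-1}S^\top\chi(N)+\psi(N).$$
Let $R_y$ be the real part of
$$y\sum_{j<L}\big(I-P(N-z)\big)^jP=y\Big(I-\big(I-P(N-z)\big)^L\Big)(N-z)^{-1}.$$
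The left side equals its transpose because $P$ and $N-z$ do, and applying it takes $O(L^2)$ products with $N$. Since $\|y(N-z)^{-1}\|\le1$, it remains to show $\|P(N-z)-I\|\le1/2$.

With $X=S(\hat N-z)^{-1}S^\top(N-z)-I$, we have
$$P(N-z)-I=\chi(N)X\chi(N)-\mathrm iy\,\psi(N).$$
The last term has norm at most $2L\bar y=1/10$. On the range of $V$,
$$V^\top XV=\Gamma^\top\Gamma-I-\Gamma^\top(\hat N-z)^{-1}(\hat N\Gamma-\Gamma\Lambda),$$
which has norm at most $C\eta+C\eta/y\le1/10$.

On the orthogonal complement, the eigenvalues of $N$ are below $1/50$, so $\chi(N)$ has norm at most $e^{-L/200}$ there. Also $\|X\|\le1+Cd/y\le Cd^{3/2}$. Hence $\|\chi(N)X\chi(N)\|\le1/10+3e^{-L/200}\|X\|\le1/5$. ∎

We will run a Krylov method on an approximation to a function of $N$. The function need not be monotone. It only has to separate the two sides of $a$.

**Lemma 5.6 (Krylov Iteration on a Proxy).** *Let $\gamma>0$ and $g\in(0,1]$. Suppose $h:[0,1]\to[-1,1]$ satisfies $(h(x)-h(a))(x-a)\ge0$ for all $x$, and $|h(x)-h(a)|\ge g$ whenever $|x-a|\ge\gamma$. Let $H$ be symmetric with $\|H-h(N)\|\le\delta$, where $0<\delta\le g/4$. Let $\Omega$ be a $d\times k$ Gaussian matrix and let $q\ge C\log(d/\delta)/\sqrt g$. Then with probability $0.99$, the span of $\Omega,H\Omega,\dots,H^q\Omega$ contains $k$ orthonormal columns $Z$ with*
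$$\Delta_N(Z)\le2k\gamma+9d\delta^2/g^2.$$

*Proof.* Put $\alpha=h(a)$. This is the $(k+1)$-st eigenvalue of $h(N)$, so $|\lambda_{k+1}(H)-\alpha|\le g/4$. Work in an eigenbasis of $H$, and split $\Omega$ into its first $k$ rows $\Omega_1$ and the remaining rows $\Omega_2$. By Fact 4.3, $\kappa:=\|\Omega_2\Omega_1^{-1}\|\le Cd$ with probability $0.99$.

Let $\phi$ be the degree-$q$ Chebyshev polynomial of the interval $[-2,\alpha-g/2]$. It is bounded by $1$ on that interval and increases to its right. The formula $T_q(\cosh u)=\cosh(qu)$ gives
$$\min\left\{\phi(\alpha-g/4),\ \frac{\phi(\alpha+g/2)}{\phi(\alpha+g/4)}\right\}\ge\tfrac12e^{cq\sqrt g}\ge\frac\kappa\delta.\tag{5.2}$$
Write $\phi(H)=\operatorname{diag}(D_1,D_2)$, and let $Z$ be an orthonormal basis for the range of $\phi(H)\Omega$. This range is the graph of $D_2\Omega_2\Omega_1^{-1}D_1^{-1}$. Let $P_+$ and $P_-$ be the spectral projections of $H$ onto $[\alpha+g/2,\infty)$ and $(-\infty,\alpha-g/2]$. The two bounds in (5.2) give, respectively,
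$$\|P_-Z\|\le\delta,\qquad\|(I-ZZ^\top)P_+\|\le\delta.$$

Let $v_i$ be orthonormal eigenvectors of $N$ and put $w_i=\|Z^\top v_i\|^2$. We have $\|Hv_i-h(\lambda_i)v_i\|\le\delta$. If $\lambda_i\ge a+\gamma$, then $\|(I-P_+)v_i\|\le2\delta/g$, and so $1-w_i\le9\delta^2/g^2$. In the same way, $\lambda_i\le a-\gamma$ implies $w_i\le9\delta^2/g^2$. Since $\sum_iw_i=k$,
$$\Delta_N(Z)=\sum_{i\le k}(\lambda_i-a)(1-w_i)+\sum_{i>k}(a-\lambda_i)w_i.$$
Eigenvalues within $\gamma$ of $a$ contribute at most $2k\gamma$ in total, and the others at most $9d\delta^2/g^2$. ∎

**Lemma 5.7 (Preconditioned Krylov Iteration).** *Assume (5.1), and let $\beta\in[d^{-2},1]$. Using $f$ forward products and $\tilde O(k/\sqrt\beta)$ products with $N$, one can compute a subspace $\mathcal K$ of dimension $\tilde O(k/\sqrt\beta)$ that, with probability $0.97$, contains $k$ orthonormal columns $Z$ with $\Delta_N(Z)\le Ck\beta\eta$.*

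*Proof.* Set $g=\beta/(840L)$ and $\delta=2^{-L}$. For $J=0,\dots,L$ define
$$H_J=\frac1{21L}\Big(\frac{N-\theta I}{\bar y}+\sum_{j=0}^JR_{2^{-j}\bar y}\Big).$$
Let $\mathcal K$ be the sum of the Krylov spaces of Lemma 5.6 for $N,H_0,\dots,H_L$, each of depth $O(L/\sqrt g)$. This has the stated cost and dimension. By the choice of $L$, we have $9d\delta^2/g^2\le\beta\eta$.

If $C_\star\eta>\bar y$, apply Lemma 5.6 with $H=N$, $h(x)=x$ and $\gamma=g\le C\beta\eta$.

Otherwise, choose $J$ so that $y_0=2^{-J}\bar y$ lies in $[C_\star\eta,2C_\star\eta]$, and let
$$u(x)=\frac{x-\theta}{\bar y}+\sum_{j=0}^Jr_{2^{-j}\bar y}(x),\qquad h=\frac u{21L}.$$
Then $|h|\le1$ on $[0,1]$, and $\|H_J-h(N)\|\le\delta$ by Lemma 5.5. Every term of $u$ has the sign of $x-\theta$. Moreover:

- On $|x-\theta|\le y_0$, every term is increasing.
- On $|x-\theta|\le y_0/10$, we have $|u|\le3/10$ and $u'\ge r_{y_0}'\ge1/(2y_0)$.
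- On $|x-\theta|\ge y_0$, we have $|u|\ge2/5$. Indeed, either $|x-\theta|\ge\bar y$, or $|x-\theta|/y\in[1,2]$ for one of the scales $y$ in the sum.

Since $|a-\theta|\le y_0/20$, these properties give the hypotheses of Lemma 5.6 with $\gamma=\beta y_0/20\le C\beta\eta$ and separation $\gamma/(2y_0\cdot21L)=g$. ∎

The last lemma passes from the deficit to Schatten norms. For $p\le2$ it follows the pinching argument of [BCW22].

**Lemma 5.8 (Deficit to Schatten Error).** *Let $A$ be any matrix with $\lambda_{k+1}>0$, and let $Z$ have $k$ orthonormal columns with $\|A(I-ZZ^\top)\|^2\le3\lambda_{k+1}$. Form $B$ from $Z$ as in Algorithm 5.3. Then for every $p\ge1$,*
$$\|A-B\|_{\mathcal S_p}^p\le\|A-A_k\|_{\mathcal S_p}^p+C_p\,\lambda_{k+1}^{p/2-1}\Delta_{A^\top A}(Z),$$
*where $C_p\le6$ for $p\le4$.*

*Proof.* Since $(I-UU^\top)AZ=0$, we have $A-B=(I-UU^\top)A(I-ZZ^\top)$.

For $p\le2$, Fact 4.2 gives $\|A-B\|_{\mathcal S_p}^p\le\|A\|_{\mathcal S_p}^p-\|AZ\|_{\mathcal S_p}^p$. The numbers $\rho_i=\sigma_i(AZ)^2\le\lambda_i$ satisfy
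$$\lambda_i^{p/2}-\rho_i^{p/2}\le\lambda_i^{p/2-1}(\lambda_i-\rho_i)\le\lambda_{k+1}^{p/2-1}(\lambda_i-\rho_i),$$
and we sum over $i\le k$.

For $p\ge2$, we have $\|A-B\|_{\mathcal S_p}^p\le\sum_i\mu_i^{p/2}$, where the $\mu_i\in[\lambda_{k+i},3\lambda_{k+1}]$ are as in Fact 4.1. The mean value theorem gives the claim with $C_p=\frac p2\,3^{p/2-1}$. ∎

*Proof of Theorem 5.1.* It suffices to obtain error $O(\epsilon)$, since we can replace $(f,\epsilon)$ by $(C^2f,\epsilon/C)$. A product with $A^\top A$ costs one product of each kind, so Algorithm 5.3 has the stated cost. Condition on the success of the subroutines used below, which has probability at least $0.94$.

If $\lambda_{k+1}=0$, the span of $Z_0$ contains the row space and $B=A$. Otherwise scale so that $\lambda_{k+1}=1$. Since the range of $Q$ contains $Z_0$,
$$\|A(I-ZZ^\top)\|^2\le\|A(I-QQ^\top)\|^2+\sigma_{k+1}(AQ)^2\le3.$$
Let $s=\sum_{i>k}\lambda_i^2\ge1$. For $p\le4$ we have $s\le\|A-A_k\|_{\mathcal S_p}^p$. By Lemma 5.8, it is enough to prove $\Delta_{A^\top A}(Z)\le C\epsilon s$. Note that $Z$ maximizes $\|AZ\|_F$ among orthonormal systems of at most $k$ vectors in the range of $Q$.

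**Small tail: $s\le t$.** Here $16t\,\lambda_{17t+1}^2\le s$, so $\lambda_{17t+1}\le\lambda_k/4$. Lemma 5.2 with $\delta=\epsilon/k$ gives $\Delta_{A^\top A}(Z)\le\Delta_{A^\top A}(Z_2)\le\epsilon$.

**Large tail: $s>t$.** Step 1 gives $\hat\lambda_i\in[0.9\lambda_i,1.1\lambda_i]$. Hence $\lambda_{\ell+1}\le6.2$, and $\lambda_\ell\ge4$ if $\ell>0$. By Lemma 5.2 with $\delta=\epsilon/(20k)$, the rank-$\ell$ deficit of $Z_1$ is at most $\epsilon/2$.

Let $A'=A(I-Z_1Z_1^\top)$ and $N'=A'^\top A'$. By Fact 4.1, the differences $\lambda_i(N')-\lambda_{\ell+i}$ are nonnegative and sum to at most $\epsilon/2$. Since $k\le t<s$,
$$\|N'\|\le7,\qquad\lambda_{k-\ell+1}(N')\ge1,\qquad\|N'\|_F\le C\sqrt s.$$
So if $\ell<k$, the matrix in Step 3 satisfies (5.1) with rank $k-\ell$. Lemma 5.7 then provides $k-\ell$ orthonormal columns $Z'$ in $\mathcal K$ with
$$\|A'Z'\|_F^2\ge\sum_{\ell<i\le k}\lambda_i-Ck\beta\sqrt{s/f}.$$
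If $\ell=k$, let $Z'$ be empty. The projection onto the span of $Z_1$ and $Z'$ has rank at most $k$, and it dominates $Z_1Z_1^\top+(I-Z_1Z_1^\top)Z'Z'^\top(I-Z_1Z_1^\top)$. Therefore
$$\Delta_{A^\top A}(Z)\le\epsilon+C\frac{k^3}{t^2}\sqrt{\frac sf}.\tag{5.3}$$
As $s>t$, the last term is at most $Cs\,k^3/\sqrt{ft^5}\le C\epsilon s$. ∎

**Remark 5.9.** Inequality (5.3) holds in both cases. For fixed $p>4$, Hölder's inequality gives $\sqrt s\le n^{1/2-2/p}\|A-A_k\|_{\mathcal S_p}^2\le n^{1/2-2/p}\|A-A_k\|_{\mathcal S_p}^p$. Taking $t=k$ shows that $\tilde O(n^{1-4/p}k^2/\epsilon^2)$ forward and $\tilde O(k)$ adjoint products suffice.

## 6 Query Lower Bounds

We first prove the trade-off for every fixed $p$. We then use its balanced case to treat $p>4$.

### 6.1 The Trade-off

**Theorem 6.1 (Forward–Adjoint Lower Bound).** *Fix $p\ge1$. Let $\epsilon\in(0,1)$, $k\le t\le f$, $n\ge Ct$ and $d\ge Cf$. If an $(f,t)$-algorithm solves Schatten-$p$ low-rank approximation on $n\times d$ matrices, then $ft^5\ge c_p\,k^6/\epsilon^2$.*

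We start by replacing the forward products with a single sketch.

**Lemma 6.2 (Simulation).** *Let $f\le d$. Let $R$ be a Haar orthogonal matrix of order $d$, and let $Q$ be a uniformly random $d\times f$ matrix with orthonormal columns. For every $(f,t)$-algorithm there is a procedure that, for every $A$, receives $AQ$, makes $t$ products with $AA^\top$, and produces the distribution of the algorithm's output on $AR$.*

*Proof.* A $d\times f$ Gaussian matrix factors as $G=Q(G^\top G)^{1/2}$ with $Q$ independent of $G^\top G$. So the procedure may be assumed to know $AG$ and $G^\top G$.

We sample $R$ as the queries arrive. At any time $R$ has been specified on a subspace $\mathcal X$, with image $\mathcal X'$, and is conditionally a uniform isometry from $\mathcal X^\perp$ to $\mathcal X'^\perp$.

- On a forward query $x\notin\mathcal X$, let $R$ send the normalized component of $x$ in $\mathcal X^\perp$ to the normalized projection onto $\mathcal X'^\perp$ of an unused column of $G$.
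- On an adjoint query $y$ with $A^\top y\notin\mathcal X'$, let $R^\top$ send the normalized component of $A^\top y$ in $\mathcal X'^\perp$ to a uniform unit vector of $\mathcal X^\perp$.

Both extensions have the correct conditional law. The space $\mathcal X'$ is spanned by columns of $G$ and vectors $A^\top y_i$. To compute the answers, we need only the inner products of these vectors and their images under $A$. These are determined by $G^\top G$, $AG$ and the products $AA^\top y_i$. ∎

The next lemma takes the place of Wishart conditioning. Gradients are taken with respect to the trace inner product.

**Lemma 6.3 (Adaptive Integration by Parts).** *Let $\rho$ be a compactly supported $C^1$ function on symmetric $m\times m$ matrices. Let $v_1,\dots,v_j$ be orthonormal, with each $v_i$ a measurable function of $Wv_1,\dots,Wv_{i-1}$. Then*
$$\int v_j^\top\,\nabla\rho(W)\,v_j\;dW=0.$$

*Proof.* We use induction on $j$. The vector $v_1$ is constant, and after a rotation we may assume $v_1=e_1$. For $j=1$ the integrand is $\partial\rho/\partial W_{11}$, which integrates to zero.

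For $j>1$, fix the first row and column of $W$, and let $W'$ be the remaining block. Now $v_2$ is constant. Each $v_i$ with $i\ge2$ lies in $e_1^\perp$, and $Wv_i$ is determined by $W'v_i$ and $v_i$. So the induction hypothesis applies to $\rho$ as a function of $W'$ and to the vectors $v_2,\dots,v_j$. Fubini's theorem completes the step. ∎

**Lemma 6.4 (Hard Distribution).** *There is an absolute integer $C_0$ such that the following holds for all $k\le t\le f$. There is a random matrix $A$ with $m=C_0t$ rows, at most $4C_0f$ columns, and $\frac12I\preceq AA^\top\preceq I$, on which any $(f,t)$-algorithm that outputs $k$ orthonormal columns $U\in\mathbb R^{m\times k}$ has*
$$\Delta_{AA^\top}(U)\ge c\,\frac{k^3}{t^2}\sqrt{\frac tf}\qquad\text{with probability at least }0.98.$$

*Proof.* No constant $C$, $C_1$ or $C_2$ below depends on $C_0\ge4$. Put $F=C_0f\ge m$ and $\eta=\frac12\sqrt{m/F}=\frac12\sqrt{t/f}$. Draw $W$ as in Fact 4.4 with $\nu_1=m+4k+1$ and $\nu_2=3m+1$. Set
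$$\Sigma=I-\eta W,\qquad A=[\,\Sigma^{1/2}\ \ 0\,]\,R,$$
where $R$ is an independent Haar orthogonal matrix of order $2F+m+1$.

**The optimum.** Extend $G_1$ by $4k+1$ rows to a square Gaussian matrix. By interlacing, the $k$-th smallest singular value of $G_1$ is at most the $(5k+1)$-st smallest singular value of the extension. By Fact 4.3(c), the $k$-th smallest eigenvalue of $T_1$ is thus at most $Ck^2/m$ with probability $0.999$. Each eigenvalue of $W$ is at most $\|T_2^{-1}\|$ times the corresponding eigenvalue of $T_1$. Using Fact 4.3(a), with probability $0.99$,
$$\text{the $k$ smallest eigenvalues of $W$ sum to at most }C_1k^3/m^2.\tag{6.1}$$

**The joint density.** By Lemma 6.2, we may assume that the algorithm receives $Y=\Sigma^{1/2}K$ and makes $t$ products with $W$. Here $K$ is the $m\times F$ corner of a Haar matrix of order $2F+m+1$, independent of $W$. By Fact 4.4, the pair $(W,Y)$ has density
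$$\rho(W,Y)\ \propto\ \det(W)^{2k}\,\det(I-W)^m\,\det(\Sigma)^{-F}\,\det(\Sigma-YY^\top)^{F/2}$$
on $\{0\prec W\prec I,\ YY^\top\prec\Sigma\}$, and zero elsewhere. The exponents $2k$, $m$ and $F/2$ exceed $1$, so $\rho$ is $C^1$ with compact support. Where $\rho>0$,
$$\nabla_W\log\rho=2kW^{-1}-m(I-W)^{-1}-\eta D,\qquad D=\frac F2\,\Sigma^{-1/2}\big[(I-KK^\top)^{-1}-2I\big]\Sigma^{-1/2}.$$

By (4.1) and Fact 4.3(a), $\mathbb E\|(I-W)^{-1}\|\le C$. By (4.1) again, the bracket in $D$ is a symmetric matrix similar to $T_4^{-1}(T_3-T_4)$. Here $T_3$ and $T_4$ are the Wishart matrices that generate $K$ in Fact 4.4, with $F$ and $F+m+1$ degrees of freedom. Cauchy–Schwarz and Fact 4.3(a) give
$$\eta\,\mathbb E\|D\|\le\eta F\cdot\frac CF\cdot\sqrt{mF}\le Cm.$$

**The algorithm's output.** Query the columns of $U$ as well, orthonormalize the queries, and pad them if necessary. This gives adaptive orthonormal queries $v_1,\dots,v_{t+k}$ whose span contains $U$. Apply Lemma 6.3 for each fixed $Y$ and random seed, and then integrate over both. We obtain
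$$2k\;\mathbb E\,v_j^\top W^{-1}v_j=\mathbb E\,v_j^\top\big(m(I-W)^{-1}+\eta D\big)v_j\le Cm.$$
Sum over $j\le t+k\le2t$ and use Markov's inequality. With probability $0.99$, $\operatorname{Tr}(U^\top W^{-1}U)\le C_2tm/k$. By Cauchy–Schwarz,
$$\operatorname{Tr}(U^\top WU)\ge\frac{k^2}{\operatorname{Tr}(U^\top W^{-1}U)}\ge\frac{C_0}{C_2}\cdot\frac{k^3}{m^2}.$$
Choose $C_0\ge2C_1C_2$. Together with (6.1), this gives $\Delta_\Sigma(U)\ge\eta\,C_1k^3/m^2$, as claimed. ∎

To return to Schatten norms we use a slight extension of [ZWZ+26, Lemma 5.1].

**Lemma 6.5 (Schatten Error to Deficit).** *Suppose the top $m\ge k$ eigenvalues $\lambda_i$ of $AA^\top$ lie in $[1/4,4]$, and $\|A\|_{\mathcal S_p}^p\le C_pm$. Let $B$ satisfy (1.1), and let $U$ have $k$ orthonormal columns whose span contains $\operatorname{range}(B)$. Then the eigenvalues $\mu_i$ of the compression of $AA^\top$ to $\operatorname{range}(U)^\perp$ satisfy*
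$$\sum_{i\le m-k}(\mu_i-\lambda_{k+i})\le C'_p\,\epsilon m.$$

*Proof.* We have $\|(I-UU^\top)A\|_{\mathcal S_p}\le\|A-B\|_{\mathcal S_p}$. Hence $\sum_i(\mu_i^{p/2}-\lambda_{k+i}^{p/2})\le2^p\epsilon\,C_pm$. All terms are nonnegative by Fact 4.1. For $i\le m-k$, both $\mu_i$ and $\lambda_{k+i}$ lie in $[1/4,4]$, where the derivative of $x^{p/2}$ is at least $c_p$. ∎

*Proof of Theorem 6.1.* Pad the matrix $A$ of Lemma 6.4 with zeros to size $n\times d$, and run the algorithm on it. If the output satisfies (1.1) for the padded matrix, then its corresponding block satisfies (1.1) for $A$. By Lemma 6.5 and Fact 4.1, with probability $2/3$ we obtain $U$ with $\Delta_{AA^\top}(U)\le C_p\epsilon t$. Comparing with Lemma 6.4 gives $k^3/\sqrt{ft^3}\le C_p\epsilon t$. ∎

### 6.2 No Trade-off for $p>4$

**Theorem 6.6 (Lower Bound for $p>4$).** *Fix $p>4$. Let $\epsilon\in(0,1)$, $n\ge Ck/\epsilon^3$, $d\ge n^2$, and $k\le t\le f\le c\,(n/t)^{1/2-2/p}$. If an $(f,t)$-algorithm solves Schatten-$p$ low-rank approximation on $n\times d$ matrices, then $t\ge c_p\,k/\epsilon^{1/3}$.*

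The proof uses the fact that a weak linear dependence between two Gaussian vectors can be reversed at a cost of fourth order.

**Lemma 6.7 (Reversing a Gaussian Dependence).** *Fix $T\in\mathbb R^{m\times f}$, and let $g\in\mathbb R^m$ and $h\in\mathbb R^f$ be independent standard Gaussian vectors. Then*
$$\mathrm{KL}\big((g,\;T^\top g+h)\ \big\|\ (g+Th,\;h)\big)=\tfrac12\|TT^\top\|_F^2.$$

*Proof.* Both pairs are images of $(g,h)$ under linear maps of determinant one. The logarithm of the density ratio at $(x,y)$ is therefore $\frac12(\|Ty\|^2-\|T^\top x\|^2)$. Under the first law, $\mathbb E\|Ty\|^2=\|T\|_F^2+\|TT^\top\|_F^2$ and $\mathbb E\|T^\top x\|^2=\|T\|_F^2$. ∎

*Proof of Theorem 6.6.* We may assume $\epsilon\le1/2$ and $t\le k/\epsilon^{1/3}$. Draw $A_0$ from Lemma 6.4 with both budgets equal to $3t$. It has $m=3C_0t$ rows and $O(t)\le n$ columns. Put $\Sigma=A_0A_0^\top$ and $\tau=(m/n)^{1/p}\le1$. Let $\Phi\in\mathbb R^{n\times m}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and define
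$$A=[\,\Phi A_0\ \ \ \tau I_n\ \ \ 0\,]\in\mathbb R^{n\times d},\qquad AA^\top=\Phi\Sigma\Phi^\top+\tau^2I.$$
Run the algorithm on $AR$, where $R$ is Haar. Let $\tilde U$ be $k$ orthonormal columns whose span contains the range of its output. Let $U\in\mathbb R^{m\times k}$ be $k$ orthonormal columns whose span contains $\operatorname{range}(\Phi^\top\tilde U)$.

**A solution for $A$ gives a solution for $A_0$.** With probability $0.99$, $\|\Phi^\top\Phi-I\|\le C\sqrt{m/n}\le\epsilon$. Then the top $m$ eigenvalues of $AA^\top$ are $(1\pm\epsilon)\lambda_i(\Sigma)+\tau^2\in[1/4,4]$, and the rest equal $\tau^2$. Since $n\tau^p=m$, Lemma 6.5 applies to $\tilde U$ whenever the algorithm succeeds.

Let $U_\perp$ be an orthonormal basis of $\operatorname{range}(U)^\perp$, and put $\Psi=\Phi U_\perp(U_\perp^\top\Phi^\top\Phi U_\perp)^{-1/2}$. This matrix has $m-k$ orthonormal columns, all orthogonal to $\tilde U$, and $\|\Phi^\top\Psi-U_\perp\|\le C\epsilon$. By Ky Fan's maximum principle,
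$$\sum_{i\le m-k}\mu_i\ge\operatorname{Tr}(\Psi^\top AA^\top\Psi)\ge\operatorname{Tr}(U_\perp^\top\Sigma U_\perp)+(m-k)\tau^2-C\epsilon m.$$
On the other hand,
$$\sum_{k<i\le m}\lambda_i(AA^\top)\le\sum_{i>k}\lambda_i(\Sigma)+(m-k)\tau^2+\epsilon m.$$
Subtracting and applying Lemma 6.5, with probability at least $2/3-0.01$ we have
$$\Delta_\Sigma(U)\le C_p\,\epsilon t.\tag{6.2}$$

**Generating the sketch without queries.** By Lemma 6.2, $\tilde U$ can be produced from $AQ$ and $t$ products with $AA^\top$. At most $2n$ rows of $Q$ affect $AQ$. By Fact 4.4(c), at a cost of $0.01$ in total variation, we may replace $\sqrt d\,AQ$ by
$$Y=\Phi X+\tau H,\qquad X=A_0G,$$
where $G$ and $H$ are independent Gaussian matrices with $f$ columns. Compare the pair $(\Phi,Y)$ with
$$\Phi'=\Phi+\frac{HX^\top}{\tau n},\qquad Y'=\tau H.$$
Given $A_0$ and $G$, the rows of $(\sqrt n\,\Phi,\,Y/\tau)$ and of $(\sqrt n\,\Phi',\,Y'/\tau)$ are i.i.d. samples from the two laws of Lemma 6.7, with $T=X/(\tau\sqrt n)$. Since $\Sigma\preceq I$, the divergence between the two experiments is
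$$\frac{\mathbb E\|XX^\top\|_F^2}{2n\tau^4}\le\frac{mf(m+f+1)}{2m\,(n/m)^{1-4/p}}\le Cf^2(t/n)^{1-4/p}.$$
By the assumption on $f$ and Pinsker's inequality, their total variation distance is at most $0.01$. So (6.2) still holds with probability at least $0.6$ when $(\Phi',Y')$ replaces $(\Phi,Y)$ throughout.

In this second experiment, we sample $\Phi$, $G$ and $H$ ourselves, and $Y'$ requires no queries. A product with $\Phi'^\top$ takes one product with $A_0$, and a product with $\Phi'$ takes one with $A_0^\top$. A product with $\Phi'\Sigma\Phi'^\top+\tau^2I$ therefore takes two of each kind, and computing $\Phi'^\top\tilde U$ takes $k$ more forward products.

Thus $U$ is the output of a $(3t,3t)$-algorithm for $A_0$. Lemma 6.4 gives $\Delta_\Sigma(U)\ge ck^3/t^2$ with probability $0.98$. Together with (6.2), this yields $t^3\ge c_pk^3/\epsilon$. ∎
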